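# Which Value of the Memory Gate Sets the Memory of MLSTM?

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory-augmented LSTM (MLSTM) replaces the forget gate by a fractional difference whose order $d_t$ is recomputed at every step. Its theory assumes a constant order, so we ask what memory results when the order moves. We prove that the smallest value decides. For every stationary ergodic gate, the cumulative response of the cell is almost surely regularly varying with index $\operatorname{ess\,inf}d_t$. No mixing condition is needed. In a network of any width and with any feedback, a gate that reads a Gaussian input has effective order zero. The cell then accumulates total weight $\exp\{(1+o(1))(\log\log n)^2/(2v)\}$ in $n$ steps, where $v$ is the variance of that input, in place of a power of $n$. A floor on the gate restores a positive exponent.

## 1 Introduction

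Recurrent networks use gates to decide how long information is kept. In an LSTM, a value written $k$ steps ago is weighted by a product of $k$ forget gates, so its decay rate is a time average of their logarithms. Zhao et al. (2020) gave conditions under which such networks have short memory in the statistical sense. As a remedy they proposed MLSTM, whose cell obeys
$$(1-B)^{d_t}c_t=\xi_t .$$
Here $B$ is the backshift operator, $\xi_t$ is the value written, and $d_t\in(0,1/2)$ is the *memory gate*. Their theorems concern a constant order, while their network computes $d_t$ from the input and the hidden state.

Which value of a moving gate sets the memory? One might expect its average, as for LSTM, or its maximum, as for a sum of long memory series. The answer is its minimum.

To see why, read the cell as a random walk into the past that jumps from time $t$ with tail index $d_t$. The longest jumps start where the gate is lowest. The difficulty is that the walk can spend most of its steps in rare, atypical stretches of the gate sequence. We overcome this with an exact identity and a monotonicity property that holds for every stationary gate.

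Our contributions are as follows.

- We find the almost sure asymptotics of the cell weights for every stationary ergodic gate, and determine when they follow an exact power law.
- We show that the minimum also sets the decay of autocovariances, provided that low gates recur quickly enough.
- For the full network with Gaussian input, we prove that the total weight grows more slowly than any power, and find its rate with the sharp constant.
- We show that a floor on the gate restores any desired memory parameter.

### 1.1 Related Work

**Fractional filters in recurrent networks.** Goswami et al. (2026) bring fractional filters to echo state networks and prove polynomial tails for linearized models. Fazzino (2026) studies gated orders in a different fractional system, including its equilibria and their linearizations. Our reading of a cell as a weighted sum of past writes follows Levy et al. (2018).

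**Time-varying memory parameters.** Models with a random order $d_t$ are used for estimation and forecasting by Boutahar et al. (2008) and Bisaglia & Grigoletto (2018). The latter use exactly the equation above. The closest theory is that of Philippe et al. (2008) and Doukhan et al. (2007). Their filters are different, with coefficients that are products along the lag, and for i.i.d. orders the memory is governed by the *mean* order.

**Dominance of the smallest order.** This principle is known for distributed-order equations (Chechkin et al., 2002) and for diffusions whose order depends on a spatial variable (Fedotov & Falconer, 2012; Savov & Toaldo, 2020). Those equations are convolutions in time. For i.i.d. gates, the expected weights of our cell also solve a distributed-order equation. That reduction does not cover individual realizations or dependent gates.

**Renewal theory.** Our jump laws are those of Sibuya (1979). Strong renewal theorems for identically distributed heavy-tailed jumps are due to Garsia & Lamperti (1962) and Caravenna & Doney (2019), among others. Theorem 1 is a quenched analogue in which the tail index forms an arbitrary ergodic environment. We know of no earlier result of this kind.

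## 2 Memory Property of the Gated Cell

### 2.1 Background

For $0\le d<1$, write
$$(1-z)^d=1-\sum_{j\ge1}a_j(d)z^j,\qquad (1-z)^{-d}=\sum_{k\ge0}\psi_k(d)z^k .$$
Then
$$j\,a_j(d)=d\,F_{j-1}(d),\qquad F_j(d)=\prod_{i=1}^j(1-d/i). \tag{1}$$
For $d>0$, the $a_j(d)$ form a probability distribution with tails $\sum_{i>j}a_i(d)=F_j(d)$, and $\psi_k(d)\sim k^{d-1}/\Gamma(d)$.

As in Zhao et al. (2020, Definition 1), a stationary process has *long memory* if its autocovariances sum to infinity. A positive function $L$ is *slowly varying* if $L(ux)/L(x)\to1$ as $x\to\infty$ for every $u>0$.

### 2.2 Cell Weights

One coordinate of the untruncated MLSTM cell satisfies
$$c_t=\sum_{j\ge1}a_j(d_t)c_{t-j}+\xi_t .$$
If it starts from rest at time 1, then $c_t=\sum_{s=1}^tG(t,s)\xi_s$, where
$$G(s,s)=1,\qquad G(t,s)=\sum_{j=1}^{t-s}a_j(d_t)G(t-j,s)\quad(t>s). \tag{2}$$
We call $G(t,s)$ the *cell weights*. They depend only on $d_{s+1},\dots,d_t$ and take the place of the products of forget gates in LSTM. The representation holds along every trajectory, however the gates and writes are produced.

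The cumulative response to one write and the total weight in the cell are
$$V_s(k)=\sum_{j=0}^kG(s+j,s),\qquad U_t=\sum_{s=1}^tG(t,s).$$
For a constant gate $d$, we have $G(s+k,s)=\psi_k(d)$, and both $V_s(k)$ and $U_k$ are asymptotic to $k^d/\Gamma(1+d)$. We therefore read the memory parameter of a gated cell from these growth exponents.

### 2.3 Memory Property under Stationary Gates

Let $(d_t)_{t\in\mathbb Z}$ be stationary and ergodic with values in $(0,1/2)$, and put $d_*=\operatorname{ess\,inf}d_0$. Let $L_s$ be the function $V_s$ computed from the gates $d_t-d_*$.

**Theorem 1.** *Almost surely, the following hold for every $s$.*

*(i) $L_s$ is slowly varying, and $V_s(k)\sim k^{d_*}L_s(k)/\Gamma(1+d_*)$.*

*(ii) If $d_*>0$, then $G(s+k,s)\sim k^{d_*-1}L_s(k)/\Gamma(d_*)$.*

*(iii) $L_s$ is bounded if and only if $P(d_0=d_*)>0$.*

All proofs are in the appendix. As an example, a gate that equals $0.45$ for 99% of the time and $0.05$ otherwise has memory parameter $0.05$. How often the low value occurs, and in what pattern, affects only the prefactor.

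We next consider autocovariances.

**Assumption 1.** (i) The pair $(d_t,\xi_t)$ is stationary. Given all $(d_r,\xi_r)$ with $r>s$, the write $\xi_s$ has mean zero and constant variance $\sigma_\xi^2\in(0,\infty)$. (ii) For each $\alpha>d_*$, the waiting time $T_\alpha=\min\{t\ge1:d_t\le\alpha\}$ has finite moments of all orders.

Part (i) holds for centered i.i.d. writes with finite positive variance that are independent of the gates. Both parts hold if such writes and the gates are functions of the same current i.i.d. input.

**Theorem 2.** *Under Assumption 1, the series $c_t=\sum_{s\le t}G(t,s)\xi_s$ converges in $L^2$. This stationary process has long memory, and its autocovariance satisfies*
$$\gamma(k)=k^{2d_*-1+o(1)} .$$
*Part (ii) of the assumption cannot be dropped. For any $0<d_*<d^*<1/2$ and $\epsilon>0$, there is an ergodic gate with values $d_*$ and $d^*$ for which part (i) holds and $\gamma(k)\ge c\,k^{2d^*-1-\epsilon}$.*

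Under Assumption 1 the Hurst exponent is therefore $1/2+d_*$. When $d_*=0$, the autocovariances still sum to infinity, but the Hurst exponent is that of white noise.

## 3 Memory Property of the Full Network

### 3.1 MLSTM with Gaussian Input

MLSTM computes its vector of memory gates by
$$d^{(t)}=\tfrac12\sigma\big(W_d[d^{(t-1)},h^{(t-1)},x^{(t)}]+b_d\big),$$
where $\sigma$ is the sigmoid and the hidden state $h^{(t)}$ has entries in $[-1,1]$. Because of this feedback, the gates need not be stationary. Fix one coordinate $d_t$, and let $w$ be the part of its row of $W_d$ that multiplies the input.

**Assumption 2.** The input is $x^{(t)}=\zeta_t+e_t$. Here $(\zeta_t)$ is a centered stationary Gaussian process with autocovariances $O(k^{-\kappa})$ for some $\kappa\in(0,1)$, and $(e_t)$ is any uniformly bounded process. Moreover, $v=\operatorname{Var}(w'\zeta_0)>0$.

This covers stationary Gaussian ARFIMA inputs. It also covers the network run on its own output with Gaussian errors, since a continuous function of the hidden state is bounded. There is no restriction on the width or on the other weights.

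**Theorem 3.** *Under Assumption 2, the following hold almost surely.*

*(i) $G(s+k,s)=k^{-1+o(1)}$ for every $s\ge1$.*

*(ii) Both $\max_{t\le n}U_t$ and $n^{-1}\sum_{t\le n}U_t$ are equal to*
$$\exp\Big\{(1+o(1))\frac{(\log\log n)^2}{2v}\Big\}.$$

Since MLSTM has $|\xi_t|\le1$, the rate in (ii) bounds $\max_{t\le n}|c_t|$. It is attained by networks with constant nonzero writes. An arbitrarily small input weight on an otherwise constant gate thus moves the memory parameter from $d$ to zero. Neither the bias nor the recurrent weights can change even the constant $1/(2v)$.

### 3.2 A Gate with a Floor

Theorem 1 suggests a simple modification.

**Corollary 1.** *Fix $\underline d\in(0,1/2)$ and replace $\frac12\sigma(\cdot)$ by $\underline d+(\frac12-\underline d)\sigma(\cdot)$. Under Assumption 2, almost surely $G(s+k,s)=k^{\underline d-1+o(1)}$ for every $s\ge1$.*

The floor is then the memory parameter, and it can be learned with the other weights.

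## 4 Conclusion

The memory of a gated fractional cell is set by the lowest value of its gate. Under a stationary ergodic gate, all other variation contributes only a slowly varying factor. A sigmoid gate with Gaussian input has lowest value zero, and a floor is enough to obtain a positive memory parameter.

These results are asymptotic and concern the untruncated filter, so they do not predict performance at a small truncation lag. Also, $G$ describes the path through the cell. When gates or writes read the hidden state, the total Jacobian contains further terms, whose behavior we leave open.

## References

Bisaglia, L. and Grigoletto, M. (2018). A new time-varying model for forecasting long-memory series. arXiv:1812.07295.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Boutahar, M., Dufrénot, G. and Péguin-Feissolle, A. (2008). A simple fractionally integrated model with a time-varying long memory parameter $d_t$. *Comput. Econ.* 31.

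Caravenna, F. and Doney, R. (2019). Local large deviations and the strong renewal theorem. *Electron. J. Probab.* 24.

Chechkin, A. V., Gorenflo, R. and Sokolov, I. M. (2002). Retarding subdiffusion and accelerating superdiffusion governed by distributed-order fractional diffusion equations. *Phys. Rev. E* 66.

Doukhan, P., Lang, G. and Surgailis, D. (2007). Randomly fractionally integrated processes. *Lith. Math. J.* 47.

Fazzino, S. (2026). Neural networks whose nonlinearity lives in the memory: linear general fractional systems with state-dependent order. arXiv:2611.38079.

Fedotov, S. and Falconer, S. (2012). Subdiffusive master equation with space-dependent anomalous exponent and structural instability. *Phys. Rev. E* 85.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Garsia, A. and Lamperti, J. (1962). A discrete renewal theorem with infinite mean. *Comment. Math. Helv.* 37.

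Goswami, R., Paul, S., Ghosh, P. and Chakraborty, T. (2026). Long-memory reservoir computing for data-scarce dengue forecasting. arXiv:2607.11272.

Levy, O., Lee, K., FitzGerald, N. and Zettlemoyer, L. (2018). Long short-term memory as a dynamically computed element-wise weighted sum. *ACL.*

Philippe, A., Surgailis, D. and Viano, M.-C. (2008). Time-varying fractionally integrated processes with nonstationary long memory. *Theory Probab. Appl.* 52.

Savov, M. and Toaldo, B. (2020). Semi-Markov processes, integro-differential equations and anomalous diffusion-aggregation. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

Sibuya, M. (1979). Generalized hypergeometric, digamma and trigamma distributions. *Ann. Inst. Statist. Math.* 31.

Zhao, J., Huang, F., Lv, J., Duan, Y., Qin, Z., Li, G. and Tian, G. (2020). Do RNN and LSTM have long memory? *ICML.* arXiv:2006.03860.

## A Detailed Theoretical Results

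The positive constants $c,C$ may change from line to line. We allow gates in $[0,3/4]$ unless stated otherwise. By (1), $a_j(d)$ is nonincreasing in $j$, $a_j(d)\le1/j$, and
$$c(j+1)^{-d}\le F_j(d)\le(j+1)^{-d},\qquad a_j(d)\ge c\,d\,J^{-3/2}\quad(j\le J,\ d\le\tfrac12). \tag{3}$$

### A.1 Three Lemmas

Given the gates, let a walk jump from $r$ to $r-j$ with probability $a_j(d_r)$. If $d_r=0$, it jumps to $-\infty$. By (2), $G(t,s)$ is the probability that the walk from $t$ visits $s$.

For $b<t$, the last site above $b$ that the walk visits has distribution
$$\pi_{t,b}(r)=G(t,r)F_{r-b-1}(d_r),\qquad b<r\le t .$$
Let $m(t,b)=\sum_r\pi_{t,b}(r)d_r$ be the mean gate at that site.

**Lemma 1.** *For $t>s$,*
$$(t-s)G(t,s)=\sum_{b=s}^{t-1}m(t,b)G(b,s).$$

*Proof.* If the walk visits $s$, its jumps up to that visit have total length $t-s$. Hence
$$(t-s)G(t,s)=\sum_{s\le b<r\le t}G(t,r)\,(r-b)a_{r-b}(d_r)\,G(b,s).$$
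Apply (1) and sum over $r$. ∎

In particular, if the gates lie in $[\alpha,\beta]$, then for $k\ge1$,
$$\alpha V_s(k-1)\le kG(s+k,s)\le\beta V_s(k-1),\qquad \psi_k(\alpha)\le G(s+k,s)\le\psi_k(\beta). \tag{4}$$
The second pair follows from the first by induction, since constant gates give equality.

For $0<z<1$, put $\lambda=1-z$ and
$$g_s(z)=\sum_{k\ge0}G(s+k,s)z^k,\qquad \mu_b(z)=\lambda\sum_{t>b}z^{t-b-1}m(t,b).$$
Lemma 1 becomes
$$\lambda g_0'(z)=\sum_{b\ge0}G(b,0)z^b\mu_b(z). \tag{5}$$
The next lemma says that longer distances are crossed from lower gates on average.

**Lemma 2.** *For any stationary gates, $E[g_0(z)\lambda^{d_0}]=1$, and $M(z)=E\mu_0(z)$ is nonincreasing in $z$.*

*Proof.* Define
$$p(r)=\lambda z^{r-1}F_{r-1}(d_r)g_r(z)\quad(r\ge1),\qquad q(s)=G(0,s)z^{-s}\lambda^{d_s}\quad(s\le0).$$
The weights $p$ are a mixture of the distributions $\pi_{t,0}$. They sum to one, and $\mu_0=\sum_rp(r)d_r$.

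The weights $q$ also sum to one. Indeed, let the walk from 0 survive a jump of length $j$ with probability $z^j$. Since $\lambda^d=1-\sum_ja_j(d)z^j$, the last site reached alive has distribution $q$. Put $\nu=\sum_sq(s)d_s$.

Shift each term to the origin by stationarity, and use $\sum_jF_j(d)z^j=\lambda^{d-1}$. For $f\ge0$ this gives
$$E\sum_rp(r)f(d_r)=E[g_0\lambda^{d_0}f(d_0)]=E\sum_sq(s)f(d_s).$$
Taking $f=1$ proves the first claim, and taking $f(d)=d$ gives $M=E[g_0\lambda^{d_0}d_0]$. With $Q=E[g_0\lambda^{d_0}d_0^2]$, Jensen's inequality gives $E\mu_0^2\le Q$ and $E\nu^2\le Q$.

Since $0\le G\le1$, we may differentiate $M$ under the expectation. By (5), another shift and the Cauchy–Schwarz inequality,
$$\lambda M'(z)=\sum_{b\ge0}E[G(b,0)z^b\lambda^{d_0}d_0\,\mu_b]-Q=E[\nu\mu_0]-Q\le0 .\qquad∎$$

The last lemma is deterministic. Fix $0<\alpha<\delta<1/2$ and put $\tau=(\delta-\alpha)/32$. Call $k$ *good for $s$* if any $\lceil k^\tau\rceil$ consecutive times in $(s,s+k]$ include one with gate at most $\alpha$.

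**Lemma 3.** *Let the gates lie in $(0,1/2)$, let $R\ge1$, and suppose that every $k\in(R,k_1]$ is good for $s$. Then, with $C=C(\alpha,\delta)$ and for $0\le k\le k_1$,*
$$V_s(k)\le CR^{1/2}(k+1)^\delta,\qquad G(s+k,s)\le CR^{1/2}(k+1)^{\delta-1}.$$

*Proof.* Let $k$ be large and good. Put $t=s+k$, $J=\lceil k^\tau\rceil$ and $\alpha'=(\alpha+\delta)/2$. Take $s\le b\le t-k^{1/2}$.

By (4), each site $r\le b+2k^{1/8}$ has $G(t,r)\le Ck^{-1/4}$. These sites have total $\pi_{t,b}$-mass $O(k^{-1/8})$.

To every other site $r$ with $d_r>\alpha'$, assign a site $y=y(r)\in[r-J,r-1]$ with $d_y\le\alpha$. Then $y-b>k^{1/8}$. Since $G(t,y)=\sum_{r>y}G(t,r)a_{r-y}(d_r)$, the bounds (3) give
$$\sum_{r:\,y(r)=y}G(t,r)\le CJ^{3/2}G(t,y),\qquad F_{r-b-1}(d_r)\le(y-b)^{-\alpha'}\le Ck^{-2\tau}F_{y-b-1}(d_y).$$
These sites $r$ therefore have mass at most $CJ^{3/2}k^{-2\tau}\sum_y\pi_{t,b}(y)=O(k^{-\tau/2})$. Hence $m(t,b)\le\alpha'+o(1)$, uniformly in $b$ and in the gates.

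The remaining $b>t-k^{1/2}$ contribute $O(k^{-1/2})V_s(k-1)$ to the sum in Lemma 1, by (4). Thus $V_s(k)\le(1+\delta/k)V_s(k-1)$ for all good $k\ge k_0(\alpha,\delta)$. For every $k$, the same holds with $1/2$ in place of $\delta$. Multiplying these inequalities bounds $V_s$, and (4) then bounds $G$. ∎

### A.2 Proof of Theorem 1

By stationarity we may take $s=0$. Put $\Delta_t=d_t-d_*$, and mark quantities computed from these gates with a superscript $\Delta$. The sequence $u=(1-B)^{d_*}G(\cdot,0)$ vanishes at negative times and solves $(1-B)^{\Delta_t}u_t=1_{\{t=0\}}$. Therefore
$$G(k,0)=\sum_{j=0}^k\psi_{k-j}(d_*)G^\Delta(j,0),\qquad g_0(z)=\lambda^{-d_*}g_0^\Delta(z). \tag{6}$$

In Steps 1–3 we use the gates $\Delta_t+1/4\in[1/4,3/4]$, and call them $d_t$ again. By the same argument, their generating function is $g_0=\lambda^{-1/4}g_0^\Delta$. We will prove that
$$\theta(z):=\lambda g_0'(z)/g_0(z)\to1/4\quad\text{almost surely as }z\uparrow1. \tag{7}$$

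**Step 1: $\theta$ is a regular average of the $\mu_b$.** By (5), $\theta=\sum_b\omega_b\mu_b$, where the weights $\omega_b=G(b,0)z^b/g_0(z)$ sum to one. By (4), $G(b,0)\asymp V_0(b)/(b+1)$ and
$$c\Big(\frac{k+1}{j+1}\Big)^{1/4}\le\frac{V_0(k)}{V_0(j)}\le C\Big(\frac{k+1}{j+1}\Big)^{3/4}\qquad(j\le k).$$
Let $z\ge1/2$ and $n=\lceil1/\lambda\rceil$. Then $g_0(z)=\lambda\sum_kV_0(k)z^k\asymp V_0(n)$. With $x=(b+1)/n$, we obtain
$$\omega_b\le Cn^{-1}(1+x^{-3/4})e^{-x}\quad(b\ge0),\qquad \omega_b\ge c/n\quad(n\le b<2n). \tag{8}$$
All constants here are deterministic.

**Step 2: $M(z)$ decreases to $1/4$.** Lemma 2 and Markov's inequality give $P(g_s>\lambda^{-d_s-\epsilon})\le\lambda^\epsilon$ for every $s$. We also have $g_{-j}\ge a_j(d_0)z^jg_0$, and $\inf_{j\ge1}d_{-j}=1/4$ almost surely. The ratio $\log g_0/\log(1/\lambda)$ lies in $[1/4,3/4]$ by (4). It therefore tends to $1/4$ in probability and in mean.

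Let $M_\infty\ge1/4$ be the limit of $M$. Since $\mu_b\ge1/4$, the lower bound in (8) gives $E\theta(z)\ge1/4+c(M_\infty-1/4)$ for $z\ge1/2$. Hence
$$E\log g_0(z)=\int_0^z\frac{E\theta(u)}{1-u}\,du\ge\big[\tfrac14+c(M_\infty-\tfrac14)\big]\log(1/\lambda)-C .$$
This forces $M_\infty=1/4$.

**Step 3: almost sure convergence.** Fix a realization and extend $d_1,\dots,d_N$ periodically. Let $\mu_b^N$ be computed from this extension. A uniform random shift of a periodic sequence is stationary, so Lemma 2 shows that $\sum_{b=0}^{N-1}\mu_b^N(z)$ is nonincreasing in $z$. Moreover, $\mu_b^N\ge1/4$, and $|\mu_b^N(z)-\mu_b(z)|\le z^{N-b}$ for $0\le b<N$.

Take integers $R>K\ge1$, a rational $z_0\in(0,z)$, and $N=Rn$. These facts give
$$\frac1n\sum_{b=0}^{Kn-1}\big(\mu_b(z)-\tfrac14\big)\le Ke^{-(R-K)}+\frac1n\sum_{b=0}^{N-1}\big(\mu_b(z_0)-\tfrac14\big)+\frac1{n(1-z_0)} .$$
As $z\uparrow1$, the right side tends almost surely to $Ke^{-(R-K)}+R(M(z_0)-1/4)$, by the ergodic theorem. Let $z_0\uparrow1$ and then $R\to\infty$. By Step 2, the left side tends to zero almost surely, for every $K$.

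By (8), the indices $b<\epsilon n$ and $b\ge Kn$ have total weight at most $C(\epsilon^{1/4}+e^{-K})$ for large $n$. All other weights are at most $C_\epsilon/n$. This proves (7).

**Step 4: parts (i) and (ii).** Return to the original gates. By (7), the function $H(x)=g_0^\Delta(1-1/x)$ satisfies $xH'(x)/H(x)\to0$, so it is slowly varying.

We use Karamata's Tauberian theorem (Feller, 1971, XIII.5). It states that if $u_k\ge0$ and $\sum_ku_kz^k\sim\lambda^{-\rho}H(1/\lambda)$, with $\rho\ge0$ and $H$ slowly varying, then $\sum_{j\le k}u_j\sim k^\rho H(k)/\Gamma(1+\rho)$. Applying it to $g_0^\Delta$ and $g_0$ gives $L_0\sim H$ and proves (i).

Suppose $d_*>0$, and write $\psi_k=\psi_k(d_*)$. Split the sum in (6) at $\epsilon k$ and $(1-\epsilon)k$, and divide it by $\psi_kL_0(k)$.

- The first part lies between $1-o(1)$ and $(1-\epsilon)^{d_*-1}+o(1)$.
- The middle part is at most $C_\epsilon\big(1-L_0(\lfloor\epsilon k\rfloor)/L_0(k)\big)=o(1)$.
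- In the last part, $G^\Delta(j,0)\le L_0(k)/k$ by (4), so this part is at most $C\epsilon^{d_*}$.

Letting $\epsilon\to0$ proves (ii).

**Step 5: part (iii).** Suppose $P(\Delta_0=0)>0$. Lemma 2 gives $E[L_0(\infty);\Delta_0=0]\le1$, so $L_s$ is bounded whenever $\Delta_s=0$. If $\Delta_s>0$, choose $j\ge1$ with $\Delta_{s-j}=0$ and use $L_{s-j}(\infty)\ge a_j(\Delta_s)L_s(\infty)$.

Now suppose $\Delta_0>0$ almost surely. Assume, for a contradiction, that $A=\{s:L_s(\infty)\le K\}$ has density $\rho=P(0\in A)>0$ for some $K$. By stationarity,
$$E\sum_{s\le0,\ s\in A}G^\Delta(0,s)=E[L_0(\infty);0\in A]\le K. \tag{9}$$

Run the walk with gates $\Delta$ from 0. Choose $b$ uniformly from $\{-n,\dots,-1\}$, and let $Y$ be the first visited site at or below $b$. It is finite. A jump from $r$ to $y$ crosses at most $r-y$ levels, so (1) gives $P(Y=y)\le m^\Delta(0,y)/n\le1/(2n)$. In particular, $P(Y\le-n)\ge1/2$. For $y\le-n$,
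$$P(Y=y)=\frac1n\sum_{-n<r\le0}(r+n)\,G^\Delta(0,r)\,a_{r-y}(\Delta_r),$$
which is nonincreasing in $|y|$. This part of the law of $Y$ is therefore a mixture of uniform distributions on the intervals $(-n-D,-n]$, $D\ge1$.

The intervals with $D<n/2$ carry mass at most $(n/2)P(Y=-n)\le1/4$. For large $n$, the ergodic theorem shows that $A$ fills a fraction at least $\rho/2$ of each of the others. Hence $\sum_{s\le-n,\,s\in A}G^\Delta(0,s)\ge\rho/8$ for all large $n$. The series in (9) then diverges almost surely, a contradiction. ∎

### A.3 Proof of Theorem 2

Fix $d_*<\alpha<\delta<1/2$. Let $R_s\ge1$ be the least integer such that every larger $k$ is good for $s$. The probability that $k$ is not good is at most $kP(T_\alpha>k^\tau)$, so $ER_s<\infty$.

By Assumption 1(i), the terms $G(t,s)\xi_s$ with different $s$ are orthogonal. Lemma 3 gives convergence in $L^2$ and
$$\gamma(k)=\sigma_\xi^2\sum_{j\ge0}E[G(0,-j)G(k,-j)]\le C\,ER_0\sum_{j\ge1}j^{\delta-1}(j+k)^{\delta-1}\le Ck^{2\delta-1}. \tag{10}$$
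Here $\delta$ can be arbitrarily close to $d_*$.

If $d_*>0$, then (4) gives $\gamma(k)\ge ck^{2d_*-1}$. If $d_*=0$, then for every $\epsilon>0$,
$$\gamma(k)\ge\sigma_\xi^2EG(k,0)\ge\sigma_\xi^2Ea_k(d_0)\ge c_\epsilon k^{-1-\epsilon}.$$
In both cases, $\sum_{k\ge0}\gamma(k)\ge\sigma_\xi^2E\sum_{s\le0}G(0,s)=\infty$, because the walk visits infinitely many sites.

For the example, take a stationary renewal process whose interarrival times exceed $k$ with probability $(k+1)^{-1-\epsilon}$. Let the gate be $d_*$ at renewals and $d^*$ elsewhere, and take centered i.i.d. writes independent of it. The series converges by (4). With probability at least $ck^{-\epsilon}$, there is no renewal in $(-k,k]$. On that event, the products in (10) with $j\le k$ sum to $\sum_{j\le k}\psi_j(d^*)\psi_{j+k}(d^*)\ge ck^{2d^*-1}$. ∎

### A.4 Proof of Theorem 3

Put $\eta_t=w'\zeta_t$. All other arguments of the gate are bounded, so
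$$c\min(1,e^{\eta_t})\le d_t\le Ce^{\eta_t}. \tag{11}$$
Apart from $d_t<1/2$, this is all we use about the network. Fix $0<\alpha<\delta<1/2$, and put
$$\Lambda=\frac{(\log\log n)^2}{2v},\qquad J=\lceil(\log n)^{2/\kappa}\rceil,\qquad \ell=\lceil e^{3\Lambda/\kappa}\rceil .$$
Note that $J$ and $\log n$ are $e^{o(\Lambda)}$, and that $\ell=n^{o(1)}$.

**Step 1: counting low gates.** Let $\mathcal A$ consist of all nonpositive times together with the times in $[1,n]$ at which $d_t\le1/\log n$. Let $\mathcal B=\{t\in[1,n]:d_t\le4\Lambda/\log n\}$. We claim that there are $p_\pm=e^{-(1+o(1))\Lambda}$ such that, almost surely for all large $n$:

(a) any $J$ consecutive times in $[1,n]$ include one with gate at most $\alpha$;

(b) any $\ell$ consecutive times in $(-\infty,n]$ include at least $p_-\ell$ points of $\mathcal A$ and at most $p_+\ell$ points of $\mathcal B$.

Let $P_u=P(\eta_0\le-u)$, and take a 1-Lipschitz $\phi$ with $1_{\{x\le-u\}}\le\phi(x)\le1_{\{x\le1-u\}}$. The covariance matrix of $N$ consecutive $\eta_t$ has norm at most $CN^{1-\kappa}$. The sum of $\phi(\eta_t)$ over these times is thus a Lipschitz function of a standard Gaussian vector, with squared constant at most $CN^{2-\kappa}$.

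A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(2K^2)}$ (Boucheron et al., 2013, Theorem 5.6). So, outside an event of probability $2\exp(-cP_u^2N^\kappa)$,
$$\#\{t:\eta_t\le1-u\}\ge\tfrac12NP_u,\qquad \#\{t:\eta_t\le-u\}\le\tfrac32NP_{u-1}.$$

In view of (11), for (a) we take $N=J$ and $u$ a large constant. For (b) we take $N=\ell$, with $u=\log\log n+C$ for $\mathcal A$ and $u=\log(\log n/\Lambda)-C$ for $\mathcal B$. In these two cases, $P_u$ and $P_{u-1}$ are $e^{-(1+o(1))\Lambda}$. Each failure probability is at most $2e^{-c\log^2n}$. A union bound over blocks in $[-n,n]$ and the Borel–Cantelli lemma prove the claim.

**Step 2: part (i).** By (a), all large $k$ are good for a fixed $s$. Lemma 3 gives $G(s+k,s)=O(k^{\delta-1})$.

For the lower bound, let $t=n=s+k$, and choose $y\in[t-J,t-1]$ with $d_y\le\alpha$. By (3),
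$$G(t,s)\ge a_{t-y}(d_t)\,a_{y-s}(d_y)\ge c\,d_td_yJ^{-3/2}k^{-1-\alpha}.$$
Almost surely $\max_{r\le n}|\eta_r|=O(\sqrt{\log n})$, so $d_td_y=k^{-o(1)}$ by (11). Let $\alpha,\delta\to0$.

**Step 3: the upper bound in (ii).** The quantity $U_t$ is the expected number of positive sites visited by the walk from $t$. Consider a site $r\in[1,n]$.

- If $r\in\mathcal A$, the next jump leaves $[1,n]$ with probability at least $F_n(1/\log n)\ge c$.
- If $d_r\le\alpha$, divide the jump lengths into blocks of size $\ell$. By (b) and the monotonicity of $a_j$, the next site lies in $\mathcal A$ with probability at least $\sum_{i\ge1}p_-\ell\,a_{i\ell}(d_r)\ge p_-F_\ell(d_r)\ge cp_-\ell^{-\alpha}$.
- If $d_r>\alpha$, then by (a) and (3), the next site is nonpositive or has gate at most $\alpha$ with probability at least $cJ^{-3/2}$.

From any site, the walk therefore leaves $[1,n]$ within three steps with probability at least $cJ^{-3/2}p_-\ell^{-\alpha}$. Hence
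$$\max_{t\le n}U_t\le CJ^{3/2}\ell^\alpha/p_-=\exp\{(1+3\alpha/\kappa+o(1))\Lambda\}.$$

**Step 4: the lower bound in (ii).** Let $W(r)=\sum_{t=r}^nG(t,r)$ and $S=\sum_{r=1}^nW(r)=\sum_{t=1}^nU_t\ge n$. Summing the distributions $\pi_{t,0}$ over $t\le n$ gives
$$n=\sum_{r=1}^nW(r)F_{r-1}(d_r).$$
By (4), the sites $r\le n^{1/4}$ contribute $O(n^{3/4})$. Every larger $r\notin\mathcal B$ has $F_{r-1}(d_r)\le r^{-d_r}\le e^{-\Lambda}$. For large $n$ we get
$$n/2\le e^{-\Lambda}S+\sum_{y\in\mathcal B}W(y). \tag{12}$$

It remains to show that feedback cannot steer the walk into $\mathcal B$. By (a) and Lemma 3 with $R=J^{1/\tau}$,
$$V_y(k)\le V^*:=CJ^{1/(2\tau)}\ell^\delta\qquad(y\ge1,\ k\le2\ell,\ y+k\le n).$$
Let $y+2\ell\le t\le n$. For each $b\in[y+\ell,y+2\ell)$, decomposing at the jump across $b$ gives
$$G(t,y)=\sum_{y\le x\le b<r\le t}G(t,r)\,a_{r-x}(d_r)\,G(x,y).$$
Average this over $b$. A given pair $(x,r)$ occurs for at most $\min(\ell,r-x)$ values of $b$, and $a_{r-x}\le1/(r-x)$. Since $x<y+2\ell$, the coefficient of $G(t,r)G(x,y)$ is at most $\min\{1/\ell,1/(r-x)\}\le4/(r-y)$. Summing over $x$ and $t$, and adding the terms with $t<y+2\ell$, we obtain
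$$W(y)\le V^*+4V^*\sum_{y+\ell<r\le n}\frac{W(r)}{r-y}.$$

By (b), $|\mathcal B|\le2p_+n$ and $\sum_{y\in\mathcal B,\,y<r-\ell}(r-y)^{-1}\le p_+(1+\log n)$. Therefore $\sum_{y\in\mathcal B}W(y)\le CV^*p_+S\log n$. Substituting in (12) gives
$$S/n\ge\exp\{(1-3\delta/\kappa-o(1))\Lambda\}.$$
Since $S/n\le\max_{t\le n}U_t$, letting $\alpha,\delta\to0$ along a sequence proves (ii). ∎

### A.5 Proof of Corollary 1

The lower bound $G(s+k,s)\ge\psi_k(\underline d)$ follows from (4). For each $\alpha>\underline d$, the new gate is at most $\alpha$ whenever $\eta_t$ lies below a fixed level. Statement (a) of Section A.4 therefore still holds. Lemma 3 then gives $G(s+k,s)=O(k^{\delta-1})$ for every $\delta\in(\underline d,1/2)$. ∎
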